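# Minimax Fréchet Regression on Connected Sets: A Sharp Threshold for the Margin Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform convergence rates for local Fréchet regression on a compact subset $\mathcal K$ of a $d$-dimensional Riemannian manifold are known for every margin exponent $\beta>1$. We study when they can be improved. Our model has a compact doubling response space, twice differentiable densities, and a margin condition on the conditional Fréchet function at the points of $\mathcal K$. For connected $\mathcal K$ with more than one point, there are three regimes. If $\beta<2$ and $\beta\le 1+1/d$, the regression function is constant on $\mathcal K$, the known rate is polynomially suboptimal, and the worst-case minimax order is determined by the volumes of tubes around $\mathcal K$. If $1+1/d<\beta<2$, we construct a connected set $\mathcal K$ and a convex response set in a finite-dimensional normed space for which the known rate is minimax, including its logarithm. If $\beta\ge2$, the known rate is minimax on every such $\mathcal K$ for a suitable response space. We also show that, for $\beta<2$, the customary additional margin condition on localized objectives forces the smoothing bias to be exactly zero at small bandwidths.

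## 1 Introduction

Regression problems now often involve predictors such as directions, rotations and diffusion tensors, and responses that are described only through a distance. The target is then a conditional Fréchet mean. The accuracy with which it can be estimated depends on the margin exponent $\beta$, the order at which the Fréchet function grows away from its minimizer. Euclidean means have $\beta=2$. Slower growth occurs for smeary means (Eltzner and Huckemann, 2019). Faster growth occurs in finite response spaces and for sticky means at a branch point (Hotz et al., 2013).

Local Fréchet regression was introduced by Petersen and Müller (2019) and developed further by Chen and Müller (2022) and Schötz (2022). Im and Jeon (2026), cited below as IJ, extended it to predictors on a complete $d$-dimensional Riemannian manifold. With the optimal bandwidth, their Theorem 4.4 bounds the uniform error over a compact set $\mathcal K$ by the order
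$$
a_n:=\left(\frac{\log n}{n}\right)^{\frac{2}{(d+4)(\beta-1)}},\qquad \beta>1. \tag{1.1}
$$
Im (2026) obtained the same order on products of spheres. IJ leave the question of a matching lower bound open. The closest lower bounds that we know concern $\beta=2$: the scalar theory of Stone (1982), and the pointwise bounds of Im and Kurisu (2026) for response spaces that contain a line.

A particular feature of IJ is that $\mathcal K$ is an arbitrary compact set and the margin is assumed only on $\mathcal K$. When $\beta<2$, the optimality of (1.1) turns out to depend on the fine geometry of this set.

We make three contributions. The first two concern compact doubling response spaces and twice differentiable densities, with the margin imposed on the conditional Fréchet function alone.

First, let $\mathcal K$ be connected and $\beta<2$. If $\beta\le1+1/d$, or if $\mathcal K$ is connected by rectifiable curves, then the regression function is constant on $\mathcal K$. We find the worst-case minimax order for every such set. For a $k$-dimensional submanifold it is $n^{-2/\{(d-k+4)(\beta-1)\}}$, with no logarithm.

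Second, and this is the main result, the threshold $1+1/d$ is sharp. For $1+1/d<\beta<2$, we construct a model that satisfies all the distributional conditions of IJ and has a nonconstant regression function on a connected set. We then construct a connected set on which (1.1) is the minimax rate. In both cases the response space is a convex body in a finite-dimensional normed space.

Third, IJ also impose the margin on kernel-smoothed objectives. This is not needed to attain (1.1). We show that for $\beta<2$ it forces the bias to vanish identically at small bandwidths.

The threshold is related to Whitney's (1935) function that is not constant on a connected set of critical points. The real-variable facts behind our constancy result are classical (Besicovitch and Schoenberg, 1961; Norton, 1986; Bates, 1993). The idea of joining the pieces of a Cantor set by segments of constancy is Whitney's; see Norton (1989) for further examples of such functions. These examples do not directly give regression models, since our map must also minimize a smooth family of objectives with a prescribed growth. Meeting that requirement at the critical exponent is the new step. Audibert and Tsybakov (2007) observed a related tension between margin and smoothness in classification.

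Section 2 collects geometric notation, and Section 3 describes the setting and the estimators. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the appendices.

## 2 Preliminaries on Riemannian Geometry

Let $\mathcal M$ be a connected complete $d$-dimensional Riemannian manifold without boundary, with distance $d_{\mathcal M}$ and volume measure $v_g$. The volume density $\theta_x$ is defined in normal coordinates by $dv_g(\mathrm{Exp}_xw)=\theta_x(\mathrm{Exp}_xw)\,dw$.

Fix a nonempty compact set $\mathcal K\subset\mathcal M$ and a number $\rho>0$ smaller than the injectivity radius on $\mathcal K$. Define
$$
\mathcal K^h:=\{x\in\mathcal M:d_{\mathcal M}(x,\mathcal K)\le h\},\qquad V(h):=v_g(\mathcal K^h).
$$
The density $\theta_x(x')$ is bounded above and away from zero for $x\in\mathcal K$ and $d_{\mathcal M}(x,x')\le\rho$ (IJ, Lemma A.4). Small balls of radius $h$ centered in $\mathcal K$ therefore have volume of order $h^d$.

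An *$h$-packing* is a subset of $\mathcal K$ whose points are more than $2h$ apart. If $S$ is a maximal $h$-packing, the closed balls of radius $h$ around its points are disjoint, and those of radius $6h$ cover $\mathcal K^{4h}$. Hence, for small $h$,
$$
|S|h^d\asymp V(h)\asymp V(4h). \tag{2.1}
$$
If $\mathcal K$ is connected and has more than one point, the distance from a fixed point of $\mathcal K$ takes all values in a nondegenerate interval. Such a set has $h$-packings of size at least $c/h$, so
$$
V(h)\ge ch^{d-1}. \tag{2.2}
$$

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and $\ell_\infty$ norms, $e_k$ for the coordinate vectors, and $\dim_H$ for Hausdorff dimension. The positive constants $c$ and $C$ may change between occurrences. They never depend on $n$ or $h$, and in minimax statements they do not depend on the law.

## 3 Problem Setting and Estimators

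### 3.1 Problem Setting

We observe independent copies $(X^{(i)},Y^{(i)})$, $i\le n$, of a pair with values in $\mathcal M\times\mathbb M$. Here $(\mathbb M,d_{\mathbb M})$ is a metric space of diameter $D_{\mathbb M}<\infty$. The predictor has density $f$ with respect to $v_g$. Given $X=x$, the response has density $\omega\mapsto g_\omega(x)$ with respect to its marginal law $P_Y$. The conditional Fréchet function and the regression function are
$$
M_\oplus(x,y):=\int d_{\mathbb M}^2(\omega,y)\,g_\omega(x)\,dP_Y(\omega),\qquad m_\oplus(x):=\operatorname*{arg\,min}_{y\in\mathbb M}M_\oplus(x,y).
$$

### 3.2 Local Constant and Pooled Estimators

Let $K\ge0$ be a bounded measurable kernel supported on $[0,1]$ and positive on a set of positive measure. Following Pelletier (2006) and IJ, put
$$
\mathcal L_{x,h}(x'):=\theta_x(x')^{-1}K\{d_{\mathcal M}(x,x')/h\}
$$
when $d_{\mathcal M}(x,x')\le h<\rho$, and zero otherwise. For an $h$-packing $S$, choose measurably
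$$
\hat m_{S,h}\in\operatorname*{arg\,min}_{y\in\mathbb M}\sum_{i=1}^n\sum_{x\in S}\mathcal L_{x,h}(X^{(i)})\,d_{\mathbb M}^2(Y^{(i)},y).
$$
Such a choice exists when $\mathbb M$ is compact. For $S=\{x\}$, this is the local constant estimator of IJ.

We use two versions. The *gridded estimator* at $x$ is $\hat m_{\{x'\},h}$, where $x'$ is a nearest point of a maximal $h^2$-packing. The *pooled estimator* is the constant map $\hat m_{S,h}$, where $S$ is a maximal $h$-packing.

## 4 Asymptotic Theory

### 4.1 Conditions and a General Upper Bound

The letters D and R refer to design smoothness and to the response space. Fix $\beta>1$, $L\ge3$ and $c_0>0$, and write
$$
\gamma:=1/(\beta-1).
$$

**Condition D1.** The density $f$ is positive on $\mathcal K$ and $C^2$ on a neighborhood of $\mathcal K^\rho$.

**Condition D2.** The functions $g_\omega$ are twice differentiable on a neighborhood of $\mathcal K^\rho$. On $\mathcal K^\rho$, the quantities $g_\omega$, $\|\nabla g_\omega\|$ and $\|\nabla^2g_\omega\|_{\rm op}$ are at most $L$ for every $\omega$.

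**Condition R1.** The space $\mathbb M$ is compact and doubling: every closed ball is covered by a bounded number of closed balls of half its radius.

**Condition R2.** For every $x\in\mathcal K$ and $y\in\mathbb M$,
$$
M_\oplus(x,y)-M_\oplus(x,m_\oplus(x))\ge c_0\,d_{\mathbb M}(y,m_\oplus(x))^\beta .
$$

Conditions D1 and D2 are Conditions U-D1 to U-D4 of IJ, with a fixed bound. Condition R1 implies their M1 and U-M4, and it holds for compact subsets of finite-dimensional normed spaces. Condition R2 combines the parts of their U-M2 and U-M3 that concern $M_\oplus$. The remaining parts concern localized objectives and are treated in Section 4.4.

For fixed $f$ and $\mathbb M$, let $\mathcal P$ be the class of laws with design density $f$ that satisfy D2 and R2. The minimax risk is
$$
R_n:=\inf_{\hat m}\ \sup_{P\in\mathcal P}\ \mathbb E_P\sup_{x\in\mathcal K}d_{\mathbb M}(\hat m(x),m_\oplus(x)),
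$$
with outer expectation where necessary. Table 1 summarizes the results.

**Table 1.** Optimality of (1.1) on connected sets with more than one point, in the worst case over response spaces satisfying R1.

| Margin exponent | Can $m_\oplus$ vary on $\mathcal K$? | Is (1.1) minimax? |
|---|---|---|
| $\beta\le1+1/d$ and $\beta<2$ | on no set | on no set |
| $1+1/d<\beta<2$ | on some sets, but not all | on some sets, but not all |
| $\beta\ge2$ | on every set | on every set |

Our benchmark is a version of the IJ bound that is uniform over $\mathcal P$ and needs no localized margin.

**Theorem 4.1 (General upper bound).** *Assume D1 and R1. Then $R_n\le Ca_n$ for all large $n$. The bound is attained by the gridded estimator with $h=(\log n/n)^{1/(d+4)}$.*

### 4.2 Constancy and the Exact Rate

**Theorem 4.2 (Constancy).** *Let $1<\beta<2$ and let $\mathcal K$ be connected. Assume D2, R2 and at least one of the following:*

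*(i) $\beta\le1+1/d$;*

*(ii) $(\beta-1)\dim_H\mathcal K<1$;*

*(iii) $\mathcal K$ has a dense subset in which any two points are joined by a rectifiable curve in $\mathcal K$.*

*Then $m_\oplus$ is constant on $\mathcal K$.*

The regression function may still vary arbitrarily close to $\mathcal K$, so the estimation problem can remain nonparametric. Its difficulty is measured by
$$
h_n:=\inf\{h>0:nh^4V(h)\ge1\}.
$$

**Theorem 4.3 (Exact rate).** *Let $1<\beta<2$ and let $\mathcal K$ be connected. Assume D1 and one of (i)–(iii).*

*(a) For every $\mathbb M$ satisfying R1, we have $R_n\le Ch_n^{2\gamma}$ for all large $n$. The bound is attained by the pooled estimator with bandwidth $h_n$.*

*(b) There are a convex body $\mathbb M$ in a finite-dimensional normed space and a constant $c_0>0$, both depending only on $\beta$, for which $R_n\ge ch_n^{2\gamma}$ for all large $n$.*

If $V(h)\asymp h^{d-k}$, as for a compact $k$-dimensional submanifold, then
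$$
h_n^{2\gamma}\asymp n^{-\frac{2}{(d-k+4)(\beta-1)}}.
$$
For a single point, this is the pointwise rate of IJ. For the closure of a connected open set, it is $n^{-\gamma/2}$. By (2.2), every set in Theorem 4.3 with more than one point has $R_n\le Cn^{-2\gamma/(d+3)}$, which is polynomially smaller than $a_n$.

### 4.3 Sharpness of the Threshold

The next theorem shows that neither $1+1/d$ in (i) nor the constant $1$ in (ii) can be increased. The choice $\alpha=d$ gives the first of these assertions.

**Theorem 4.4 (Sharp threshold).** *Let $1<\alpha\le d$ and $1+1/\alpha<\beta<2$. There are a convex body $\mathbb M$ in a finite-dimensional normed space and a constant $c_0>0$ with the following properties.*

*(a) For $\mathcal M=\mathbb R^d$, there are a compact connected set $\mathcal K$ with $\dim_H\mathcal K<\alpha$ and a law whose regression function is not constant on $\mathcal K$. This law satisfies Conditions U-D1 to U-D4, M1 and U-M2 to U-M4 of IJ with exponent $\beta$. Its response takes finitely many values, and each $g_\omega$ is affine near $\mathcal K$.*

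*(b) Let $\mathcal M$ be any $d$-dimensional manifold as in Section 2, and let $f$ be positive and $C^2$ on a nonempty open set $U$. There is a compact connected set $\mathcal K\subset U$ with $\dim_H\mathcal K<\alpha$ such that, for $\rho$ small enough,*
$$
R_n\asymp\left(\frac{\log n}{n}\right)^{\frac{2}{(d+4)(\beta-1)}}.
$$

Neither $\mathcal K$ nor $\mathbb M$ depends on $n$.

**Remark 4.1 (A Whitney theorem for convex functions).** Let $1<\beta<2$. Consider a convex function $\Psi$ on $\mathbb R^d$, a compact connected set $\Gamma\subset\mathbb R^d$ and a map $p:\Gamma\to\mathbb R^d$ such that
$$
\Psi(y)-\langle z,y\rangle\ge\Psi(p(z))-\langle z,p(z)\rangle+c|y-p(z)|^\beta,\qquad z\in\Gamma,\ y\in\mathbb R^d.
$$
Such objects exist with $p$ nonconstant if and only if $\beta>1+1/d$. Existence follows from Proposition C.1 and formula (D.2). Conversely, adding two of these inequalities gives $|p(z)-p(z')|\le C|z-z'|^\gamma$, and the proof of Theorem 4.2 applies.

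The last row of Table 1 follows from the usual bump construction. We include it for completeness.

**Proposition 4.1.** *Let $\beta\ge2$. There are a compact subset $\mathbb M$ of the Euclidean plane and a constant $c_0>0$ such that, under D1, $R_n\asymp a_n$ for every connected $\mathcal K$ with more than one point.*

### 4.4 The Localized Margin Condition

Let $\tilde M_{h,s}(x,\cdot)$ be the population objective of the local constant ($s=0$) or local linear ($s=1$) estimator $\hat m_{h,s}$ of IJ, and let $\tilde m_{h,s}(x)$ be its minimizer. Their Condition U-M3 also requires constants $h_\oplus,\eta_\oplus,C_\oplus>0$ such that
$$
\tilde M_{h,s}(x,y)-\tilde M_{h,s}(x,\tilde m_{h,s}(x))\ge C_\oplus\,d_{\mathbb M}(y,\tilde m_{h,s}(x))^\beta \tag{4.1}
$$
whenever $x\in\mathcal K$, $h<h_\oplus$ and $d_{\mathbb M}(y,\tilde m_{h,s}(x))<\eta_\oplus$.

**Theorem 4.5 (Vanishing bias).** *Let $\mathcal K$ be any compact set. Suppose that a fixed law and the kernel satisfy the assumptions of Theorem 4.4 of IJ, including U-K2 if $s=1$, with exponent $\beta<2$. Then $\tilde m_{h,s}=m_\oplus$ on $\mathcal K$ for all sufficiently small $h$. Consequently, with $h=1/\log n$,*
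$$
\sup_{x\in\mathcal K}d_{\mathbb M}(\hat m_{h,s}(x),m_\oplus(x))=O_{\mathbb P}\left[\left\{\frac{(\log n)^{d+1}}{n}\right\}^{\frac1{2(\beta-1)}}\right].
$$

**Remark 4.2 (Fixed laws and minimax risk).** This gain is not uniform when $h_\oplus$ may depend on the law. The laws used to prove Theorem 4.3(b) satisfy all the localized conditions of IJ. So do those used for Theorem 4.4(b) when $\mathcal M=\mathbb R^d$ and $f$ is constant on $U$; see Remark D.1. In these cases the lower bounds remain valid after those conditions are added to $\mathcal P$.

## 5 Discussion

For $\beta<2$, the margin condition restricts the regression function as well as the noise. It makes $m_\oplus$ Hölder continuous with an exponent larger than one. On ordinary connected regions this leaves only constants, and (1.1) can be improved. Connectedness alone guarantees an improvement exactly when $\beta\le1+1/d$.

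The lower bounds are worst-case statements about the response space, and a particular space may allow faster rates. In the range $1+1/d<\beta<2$, we do not determine the rate on every connected set. In particular, the borderline case $(\beta-1)\dim_H\mathcal K=1$ with $\dim_H\mathcal K<d$ is not settled in general.

# Appendix

## A Auxiliary Results

We repeatedly use the inequality
$$
|d_{\mathbb M}^2(\omega,y)-d_{\mathbb M}^2(\omega,y')|\le2D_{\mathbb M}\,d_{\mathbb M}(y,y'). \tag{A.1}
$$

**Lemma A.1 (Stability).** *Let $F$ and $F'$ be the Fréchet functions of finite signed measures $Q$ and $Q'$. Suppose that $F(y')-F(y)\ge c_0d_{\mathbb M}(y,y')^\beta$ and $F'(y')\le F'(y)$. Then, with $\|\cdot\|$ the total variation norm,*
$$
d_{\mathbb M}(y,y')\le(2D_{\mathbb M}\|Q-Q'\|/c_0)^\gamma .
$$
*In particular, D2 and R2 imply*
$$
d_{\mathbb M}(m_\oplus(x),m_\oplus(x'))\le C\,d_{\mathcal M}(x,x')^\gamma,\qquad x,x'\in\mathcal K. \tag{A.2}
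$$

*Proof.* By (A.1),
$$
c_0d_{\mathbb M}(y,y')^\beta\le(F-F')(y')-(F-F')(y)\le2D_{\mathbb M}\|Q-Q'\|\,d_{\mathbb M}(y,y').
$$
This proves the first claim. If $d_{\mathcal M}(x,x')\le\rho$, a minimizing geodesic from $x$ to $x'$ lies in $\mathcal K^\rho$. The two conditional laws then differ by at most $Ld_{\mathcal M}(x,x')$ in total variation, which gives (A.2). For the remaining pairs, use the boundedness of $\mathbb M$. ∎

**Lemma A.2 (Deviation bound).** *Assume D1 and R1, and let $P\in\mathcal P$. Let $S$ be a nonempty $h$-packing, $h<\rho$, on which $m_\oplus$ has the constant value $y_0$. Then*
$$
\mathbb P\{d_{\mathbb M}(\hat m_{S,h},y_0)\ge u^\gamma\}\le C\exp(-cn|S|h^du^2),\qquad u\ge Ch^2 .
$$

*Proof.* Put $v:=|S|h^d$, $W:=v^{-1}\sum_{x\in S}\mathcal L_{x,h}(X)$ and $\Delta_y:=d_{\mathbb M}^2(Y,y)-d_{\mathbb M}^2(Y,y_0)$. The kernels have disjoint supports, so $0\le W\le C/v$. Also $\mathbb EW\le C$, and hence $\mathbb EW^2\le C/v$.

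In normal coordinates at $x\in S$, the volume density cancels. The linear Taylor term of $fg_\omega$ integrates to zero against the radial kernel. With $c_K:=\int K(|w|)\,dw>0$, we obtain
$$
\mathbb E[\mathcal L_{x,h}(X)\Delta_y]=h^d\big[c_Kf(x)\{M_\oplus(x,y)-M_\oplus(x,y_0)\}+O\{h^2d_{\mathbb M}(y,y_0)\}\big].
$$
By R2, there is $c_1>0$ such that
$$
\mathbb E[W\Delta_y]\ge c_1d_{\mathbb M}(y,y_0)^\beta\quad\text{whenever }d_{\mathbb M}(y,y_0)^{\beta-1}\ge Ch^2. \tag{A.3}
$$

Let $Z(\delta)$ be the supremum of $|(\mathbb P_n-P)(W\Delta_y)|$ over $d_{\mathbb M}(y,y_0)\le\delta$. We claim that, for $t$ in a fixed bounded interval $(0,t_0]$,
$$
\mathbb P\{Z(\delta)>\delta t\}\le C\exp(-cnvt^2). \tag{A.4}
$$
By R1, the ball has $2^{-j}\delta$-nets of size at most $C^j$, starting from $\{y_0\}$ at $j=0$. Chaining between consecutive nets uses at most $C^{2j}$ links at level $j$, each of length at most $3\cdot2^{-j}\delta$. By (A.1) and Bernstein's inequality, the centered empirical increment along one such link exceeds $j2^{-j-1}\delta t$ in absolute value with probability at most
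$$
2\exp\{-cnv\min(j^2t^2,jt)\}\le2\exp(-c'jnvt^2).
$$
These thresholds sum to $\delta t$. A union bound proves (A.4) when $nvt^2$ exceeds a constant, and otherwise (A.4) is trivial.

Suppose now that $d_{\mathbb M}(\hat m_{S,h},y_0)\in[\delta/2,\delta]$, where $\delta=2^lu^\gamma\le2D_{\mathbb M}$ and $l\ge1$. The empirical mean of $W\Delta_y$ is nonpositive at $y=\hat m_{S,h}$, so (A.3) gives $Z(\delta)\ge c_1(\delta/2)^\beta$. By (A.4), this event has probability at most $C\exp(-c\,4^{l(\beta-1)}nvu^2)$. Summing over $l$ proves the lemma when $nvu^2\ge1$. The other case is trivial. ∎

We also use the following standard consequence of Theorems 2.2 and 2.5 of Tsybakov (2009).

**Lemma A.3 (Testing bound).** *Let $P_0,\dots,P_M\in\mathcal P$ have regression functions whose mutual uniform distances on $\mathcal K$ are at least $\delta$. Suppose either that $M=1$ and $\mathrm{KL}(P_1^n,P_0^n)\le1$, or that $M\ge2$ and $\mathrm{KL}(P_l^n,P_0^n)\le(\log M)/16$ for every $l$. Then $R_n\ge c\delta$ for a universal $c>0$.*

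## B Proofs of the Upper Bounds and of Constancy

*Proof of Theorem 4.1.* By (A.2), moving to the nearest grid point changes $m_\oplus$ by at most $Ch^{2\gamma}$. The grid has at most $Ch^{-2d}\le Cn^2$ points, and $nh^{d+4}=\log n$. Apply Lemma A.2 to each grid point with $u=th^2$. For large $t$, the maximal error on the grid exceeds $t^\gamma h^{2\gamma}$ with probability at most $Cn^{2-ct^2}$. Integrating this tail gives a risk of order at most $h^{2\gamma}=a_n$. ∎

*Proof of Theorem 4.2.* Here $\gamma>1$. Fix $x_0\in\mathcal K$ and put $u(x):=d_{\mathbb M}(m_\oplus(x),m_\oplus(x_0))$. By (A.2), $u$ is $\gamma$-Hölder. It therefore maps sets of zero $\gamma$-dimensional Hausdorff measure to Lebesgue null sets. Since $u(\mathcal K)$ is an interval containing $0$, it suffices to show that this interval is null.

This proves case (ii), and also case (i) when $\gamma>d$. Case (iii) follows by applying (ii) to each rectifiable curve and then using continuity.

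It remains to treat $\gamma=d$, in which case $d\ge2$. Let $x$ be a Lebesgue density point of $\mathcal K$, and let $\eta\in(0,1)$. For all small $r$, each point of the ball $B(x,r)$ is within $\eta r$ of $\mathcal K$. Following a geodesic, we can join $x$ to any $x'\in\mathcal K\cap B(x,r)$ by a chain in $\mathcal K$ with at most $2/\eta$ steps, each of length at most $3\eta r$. Hence $|u(x)-u(x')|\le C\eta^{d-1}r^d$, and so
$$
\operatorname{diam}u(\mathcal K\cap B(x,r))=o(r^d).
$$
Fix $\varepsilon>0$. By the $5r$-covering lemma, the density points are covered by countably many balls $B(x_j,5r_j)$ on which $u$ oscillates by at most $\varepsilon r_j^d$, where the balls $B(x_j,r_j)$ are disjoint and lie in $\mathcal K^\rho$. The image of the density points thus has outer measure at most $C\varepsilon V(\rho)$, so it is null. The other points of $\mathcal K$ form a $v_g$-null set, whose image is also null. ∎

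*Proof of Theorem 4.3(a).* We have $h_n\to0$, and (2.1) gives
$$
nh_n^4V(h_n)\asymp nh_n^4V(4h_n)\asymp1. \tag{B.1}
$$
By Theorem 4.2, Lemma A.2 applies to a maximal $h_n$-packing. For large $t$, the error exceeds $t^\gamma h_n^{2\gamma}$ with probability at most $Ce^{-ct^2}$. Integration completes the proof. ∎

## C The Whitney-Type Construction

Consider triples $\xi=(z,p,\phi)\in\mathbb R^q\times\mathbb R^q\times\mathbb R$. We call their entries the *slope*, the *position* and the *height*. Define
$$
\mathcal D(\xi,\xi'):=\phi'-\phi-\langle z,p'-p\rangle .
$$
A *$\beta$-system* is a compact set of triples on which $\mathcal D(\xi,\xi')\ge c|p-p'|^\beta$ for some $c>0$. In Appendix D, slopes will index conditional laws and positions will give their Fréchet means.

Throughout this appendix, $q=d$ and $\alpha,\beta$ are as in Theorem 4.4. We write $t=p_d$ and $t'=p'_d$ for the last coordinates of positions.

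### C.1 The generating path

Let $b$ be an even positive integer. Put $N:=b^d$, $t_i:=i/N$ and $I_i:=[t_{i-1},t_i]$. Define a path $\tau:[0,1]\to\mathbb R^d$ and a convex function $\varphi$ by
$$
\tau_k(t):=\operatorname{dist}(t,2b^{k-d}\mathbb Z),\qquad
\varphi(p):=\frac1b\sum_{k=1}^d\sum_{l=1}^{b-1}(p_k-lb^{k-1-d})_+-\mu p_d,\qquad\mu:=\frac{b-1}{2b}.
$$
We call the numbers $lb^{k-1-d}$ the *kinks* of coordinate $k$. The path visits the linearity cells of $\varphi$ in the order of a reflected Gray code. We have $\tau_d(t)=t$, $\tau(0)=0$, $\tau(1)=e_d$ and $\varphi(0)=\varphi(e_d)=0$.

On $I_i$, the path has a constant velocity $v_i\in\{\pm1\}^{d-1}\times\{1\}$ and runs along a diagonal of a cube of the grid $N^{-1}\mathbb Z^d$. On that cube, $\varphi$ equals an affine function $\ell_i$, whose gradient we denote by $w_i$. Consecutive cubes touch, and each kink changes one partial derivative by $1/b$. Therefore
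$$
|w_i|_1\le d,\qquad|w_j-w_i|_1\le\frac{d\,|j-i|}b,\qquad(w_1)_d=-\mu,\qquad(w_N)_d=\mu. \tag{C.1}
$$

The path crosses $b^d$ cells, but the next lemma shows that it has a linear margin of order $1/b$. This is the source of the exponent $1/d$.

**Lemma C.1 (Margin along the path).** *With $\kappa:=2^{1-d}$,*
$$
\varphi(\tau(t))-\ell_i(\tau(t))\ge\frac\kappa b\operatorname{dist}(t,I_i),\qquad t\in[0,1].
$$

*Proof.* The left side equals $b^{-1}\sum_kE_k$. Here $E_k\ge0$ is the sum of $|\tau_k(t)-s|$ over the kinks $s$ of coordinate $k$ that separate $\tau_k(t)$ from the interior of $\tau_k(I_i)$.

Suppose that $t\ge t_i$. For $0\le k\le d$, let $n_k$ be the smallest multiple of $b^{k-d}$ with $n_k\ge t_i$, and put $x_k:=(t-n_k)_+$. Then $x_0=t-t_i$ and $x_d=0$. We claim that
$$
E_k\ge x_{k-1}-2x_k .
$$
The right side is nonpositive if $t\le n_{k-1}$ or $n_{k-1}=n_k$, so assume that neither holds. The interval $[n_k-b^{k-d},n_k]$ contains $I_i$ and has $n_{k-1}$ in its interior. It is mapped isometrically onto $[0,b^{k-d}]$ by $\tau_k$. Thus $\tau_k(n_{k-1})$ is a kink. It separates the interior of $\tau_k(I_i)$ from $\tau_k(n_k)$, and its distance from the latter is $n_k-n_{k-1}$. Since $\tau_k$ is $1$-Lipschitz,
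$$
E_k\ge(n_k-n_{k-1})-|t-n_k|=x_{k-1}-2x_k .
$$
Multiplying by $2^{k-1}$ and summing gives $2^{d-1}\sum_kE_k\ge x_0$. The case $t\le t_{i-1}$ is symmetric, using the largest multiples of $b^{k-d}$ that do not exceed $t_{i-1}$. ∎

### C.2 Iteration

Put
$$
\vartheta:=\frac\kappa{4d},\qquad r:=N^{1-\beta},\qquad\lambda:=\frac{2r}\vartheta,\qquad c_*:=\frac\kappa{8b}.
$$
Since $d(\beta-1)\ge\alpha(\beta-1)>1$, we can fix $b$ so large that
$$
\lambda\le\frac\kappa{32db},\qquad N\lambda^\alpha<1. \tag{C.2}
$$

Let $A_i$ be the linear map with $A_ie_d=v_i$ and $A_ie_k=\vartheta e_k$ for $k<d$. Its inverse has $\ell_\infty$ operator norm at most $2/\vartheta$. Hence $Z_i(z):=w_i+rA_i^{-\top}z$ is $\lambda$-Lipschitz for $|\cdot|_1$ and maps the ball $\{|z|_1\le2d\}$ into itself. Define affine maps on triples by
$$
T_i(z,p,\phi):=\Big(Z_i(z),\ \bar p,\ \ell_i(\bar p)+\frac rN\phi\Big),\qquad\bar p:=\tau(t_{i-1})+\frac1NA_ip .
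$$
The map $T_i$ sends $t$ to $t_{i-1}+t/N$, and direct substitution gives
$$
\mathcal D(T_i\xi,T_i\xi')=N^{-\beta}\mathcal D(\xi,\xi'). \tag{C.3}
$$

Let $z_-$ and $z_+$ be the fixed points of $Z_1$ and $Z_N$. Then $\xi_-:=(z_-,0,0)$ is fixed by $T_1$, and $\xi_+:=(z_+,e_d,0)$ is fixed by $T_N$. The *junction triples* $T_i\xi_+$ and $T_{i+1}\xi_-$ have the same position $\tau(t_i)$ and the same height $\varphi(\tau(t_i))$. Define increasing finite sets by
$$
\mathcal H_0:=\{\xi_-,\xi_+\},\qquad\mathcal H_{m+1}:=\bigcup_{i=1}^NT_i\mathcal H_m .
$$

**Lemma C.2 (Margin at all scales).** *For all $m$ and all $\xi,\xi'\in\mathcal H_m$, we have $t\in[0,1]$ and*
$$
|z|_1\le2d,\qquad|p-p'|_\infty\le2|t-t'|,\qquad|\phi-\phi'|\le4d\,|t-t'|, \tag{C.4}
$$
$$
\mathcal D(\xi,\xi')\ge c_*|t-t'|^\beta. \tag{C.5}
$$

*Proof.* We use induction on $m$. For $m=0$, (C.4) is clear. By (C.1), both $\mathcal D(\xi_-,\xi_+)$ and $\mathcal D(\xi_+,\xi_-)$ are at least $\mu-2d\lambda\ge c_*$.

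Assume the claims for $\mathcal H_m$. Within one piece $T_i\mathcal H_m$, the position and the height are Lipschitz in $t$, with constants $1+2\vartheta\le2$ and $2d+4dr\le4d$. Summing through the junction triples proves (C.4) on $\mathcal H_{m+1}$. Within one piece, (C.5) follows from (C.3).

Now let $\xi=T_i\hat\xi$ and $\xi'=T_j\hat\xi'$ with $j>i$. Put $u:=t'-t_i$ and $s:=\hat p'_d$. Then
$$
Nu=j-i-1+s\ge(j-i)s\ge s .
$$
Comparing $\hat\xi'$ with $\xi_-$ in (C.4) gives $|\hat\phi'|\le4ds$ and
$$
|p'-\tau(t')|_\infty=\frac\vartheta N|\hat p'-se_d|_\infty\le\frac{2\vartheta s}N .
$$
The definitions yield the identity
$$
\mathcal D(\xi,\xi')-\mathcal D(\xi,T_i\xi_+)=(\ell_j-\ell_i)(p')+\frac rN\hat\phi'-\langle z-w_i,\ p'-\tau(t_i)\rangle .
$$
Since $\ell_j(\tau(t'))=\varphi(\tau(t'))$, Lemma C.1 and (C.1) show that the first term on the right is at least
$$
\frac{\kappa u}b-\frac{d(j-i)}b\cdot\frac{2\vartheta s}N\ge\frac{(\kappa-2d\vartheta)u}b=\frac{\kappa u}{2b}.
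$$
The second term has absolute value at most $4dru$. The third has absolute value at most $4d\lambda u$, because $|z-w_i|_1\le2d\lambda$ and $|p'-\tau(t_i)|_\infty\le2u$. By (C.2), these two bounds add up to at most $\kappa u/(4b)$. Using (C.5) within the $i$th piece, we conclude that
$$
\mathcal D(\xi,\xi')\ge c_*(t_i-t)^\beta+2c_*u\ge c_*(t'-t)^\beta .
$$
The last step holds because $x\mapsto x^\beta$ is $2$-Lipschitz on $[0,1]$.

For $j<i$, the same argument applies with $\xi_-$ and $\xi_+$ exchanged, $t_{i-1}$ in place of $t_i$, $u:=t_{i-1}-t'$, and $1-s$ in place of $s$ in the bounds. ∎

We now connect the pieces. Add to $\bigcup_m\mathcal H_m$ the segments $[T_i\xi_+,T_{i+1}\xi_-]$ and all their images under compositions of the maps $T_j$. Let $\mathcal H$ be the closure of the resulting set.

Each added segment has constant position and height, and its endpoints lie in some $\mathcal H_m$. The function $\mathcal D$ is affine in the slope of its first argument and does not depend on the slope of its second. Hence (C.4) and (C.5) hold on $\mathcal H$.

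**Lemma C.3 (The slope set).** *The set $\Sigma$ of slopes of $\mathcal H$ is compact and connected, and $\dim_H\Sigma<\alpha$.*

*Proof.* The set $\Sigma$ is compact, contains $z_\pm$, and satisfies
$$
\Sigma=\bigcup_{i\le N}Z_i\Sigma\ \cup\ \bigcup_{i<N}[Z_iz_+,Z_{i+1}z_-].
$$
Suppose that any two points of $\Sigma$ are joined by a chain in $\Sigma$ with $\ell_1$ steps at most $\varepsilon$. By this identity, the same holds with $\lambda\varepsilon$. It thus holds for every $\varepsilon>0$, and a compact set with this property is connected.

Iterate the identity. Outside a fixed countable union of segments, $\Sigma$ is covered for every $m$ by $N^m$ sets of diameter at most $C\lambda^m$. By (C.2),
$$
\dim_H\Sigma\le\max\{1,\ \log N/\log(1/\lambda)\}<\alpha .\qquad\blacksquare
$$

### C.3 A dilation-invariant system

The lower bound needs exact copies of $\mathcal H$ at all dyadic scales. Put $a:=2^{1-\beta}\in(1/2,1)$.

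**Proposition C.1.** *There is a $\beta$-system $\mathcal G$ in $\mathbb R^d$ with the following properties.*

*(1) Its slope set $\Gamma$ is connected, lies in the unit ball, and has $\dim_H\Gamma<\alpha$.*

*(2) It contains $(0,0,0)$ and a triple $(z^*,e_d,\phi^*)$, and all its positions satisfy $p_d\ge0$.*

*(3) It is mapped into itself by $(z,p,\phi)\mapsto(az,\ p/2,\ 2^{-\beta}\phi)$.*

*Proof.* For $j\ge1$, let $H_j:=[2^{-j},2^{1-j}]$. Let $\sigma$ be the step function equal to $a^j$ on the interior of $H_j$. Put $\Lambda:=(8d+1)/(1-a)$ and $\psi(t):=\Lambda\int_0^t\sigma$. Define
$$
U_j(z,p,\phi):=\Big(a^j(\Lambda e_d+z),\ \ 2^{-j}(e_d+p),\ \ \psi\{2^{-j}(1+p_d)\}+2^{-j\beta}\phi\Big).
$$
The map $U_j$ multiplies $\mathcal D$ by $2^{-j\beta}$ and differences of $t$ by $2^{-j}$. Thus (C.5) holds within each $U_j\mathcal H$. The triples $U_{j+1}\xi_+$ and $U_j\xi_-$ have the same position and height. In particular, $|p-p'|_\infty\le2|t-t'|$ on $\bigcup_jU_j\mathcal H$.

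Let $\xi=U_j\hat\xi$ and $\xi'=U_l\hat\xi'$ with $l\ne j$. Let $\xi^\circ$ be the one of the two triples $U_j\xi_\pm$ whose coordinate $t^\circ$ is nearer to $t'$. Let $I$ be the interval between $t^\circ$ and $t'$, and put $\bar\sigma:=\max(\sigma,a^j)$. Then
$$
\mathcal D(\xi,\xi')-\mathcal D(\xi,\xi^\circ)=\Lambda\int_I|\sigma-a^j|+2^{-l\beta}\hat\phi'-a^j\langle\hat z,\ p'-p^\circ\rangle .
$$
Almost everywhere on $I$, we have $|\sigma-a^j|\ge(1-a)\bar\sigma$. By (C.4), the last two terms are bounded in absolute value by $4da^l|I\cap H_l|$ and $4da^j|I|$. The right side is therefore at least $\int_I\bar\sigma$.

For almost every $s\in I$, we also have
$$
\beta|s-t|^{\beta-1}\le2\max(s,t)^{\beta-1}\le4\bar\sigma(s).
$$
Hence $|t'-t|^\beta-|t^\circ-t|^\beta\le4\int_I\bar\sigma$. Since $c_*\le1/4$, this proves (C.5) for $\xi$ and $\xi'$.

Let $\mathcal G$ be the union of the sets $U_j\mathcal H$, the segments $[U_{j+1}\xi_+,U_j\xi_-]$ and their limit point $(0,0,0)$. This set is compact, and (C.5) extends to it as before. Since $|p-p'|\le2\sqrt d\,|t-t'|$, it is a $\beta$-system.

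By Lemma C.3, its slope set is connected and has dimension less than $\alpha$. The triple $U_1\xi_+$ has position $e_d$. Since $\psi(t/2)=2^{-\beta}\psi(t)$, composing $U_j$ with the dilation in (3) gives $U_{j+1}$. Finally, multiply all slopes and heights by a small positive constant, so that $\Gamma$ lies in the unit ball. ∎

## D Proofs of the Lower Bounds

### D.1 From systems to response spaces

**Lemma D.1 (Realization).** *Let $\mathcal G$ be a $\beta$-system in $\mathbb R^q$ whose slopes satisfy $|z|\le\varrho$, where $\varrho>0$. There are a space $\mathbb M$ satisfying R1, points $\omega_1,\dots,\omega_J\in\mathbb M$, and a bi-Lipschitz embedding $\iota$ of the set of positions into $\mathbb M$, with the following property.*

*For $|z|\le\varrho$, there are probabilities $\pi_j(z)\in[1/(2J),3/(2J)]$, affine in $z$, such that $F_z(y):=\sum_j\pi_j(z)d_{\mathbb M}^2(\omega_j,y)$ satisfies*
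$$
F_z(y)-F_z(\iota p)\ge c_0\,d_{\mathbb M}(y,\iota p)^\beta,\qquad(z,p,\phi)\in\mathcal G,\ y\in\mathbb M, \tag{D.1}
$$
*for some $c_0>0$. The space $\mathbb M$ can be taken to be a compact subset of Euclidean $\mathbb R^{q+1}$. If $\beta<2$, it can instead be taken to be a convex body in a finite-dimensional normed space.*

*Proof. Euclidean case.* Since $\mathcal D\ge0$ in both orders, the height is a $\varrho$-Lipschitz function of the position. For large $R$, the map
$$
\iota p:=\Big(p,\ \sqrt{R^2+2\phi-|p|^2}\Big)
$$
is therefore bi-Lipschitz. Let $\mathbb M$ consist of its image and the $2q$ points $(\pm Ae_k,0)$, where $A\ge2q\varrho$. Give these points the probabilities $1/(2q)\pm z_k/(2A)$. Their mean is $(z,0)$, so $F_z(y)$ equals $|y-(z,0)|^2$ up to an additive constant. Hence $F_z(\iota p')-F_z(\iota p)=2\mathcal D(\xi,\xi')$. For large $A$, the excess $F_z(y)-F_z(\iota p)$ is at least $1$ at the $2q$ added points. This proves (D.1).

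*Normed case.* Let $B$ be a closed ball centered at $0$ that contains all positions. With $c$ the constant of the system, form the upper envelope
$$
\Psi(p'):=\sup_{(z,p,\phi)\in\mathcal G}\{\phi+\langle z,p'-p\rangle+c|p'-p|^\beta\}. \tag{D.2}
$$
Then $\Psi(p)=\phi$ for $(z,p,\phi)\in\mathcal G$. Since $1<\beta<2$, the function $\Psi$ is Lipschitz and strongly convex on bounded convex sets.

Put $A:=2q\varrho$ and $J:=12q$. Let $\Psi_1,\dots,\Psi_J$ list each of the functions $\Psi(p)\mp Ap_k$ six times, with the respective weights $\pi_j(z)=\frac16\{1/(2q)\pm z_k/(2A)\}$. Then
$$
\pi_j(z)\le\tfrac18,\qquad\sum_j\pi_j(z)\Psi_j(p)=\Psi(p)-\langle z,p\rangle .
$$

For small $\varepsilon>0$, put $\psi_j:=(1+\varepsilon\Psi_j)^{1/2}$ on $B$. If $w$ is a subgradient of $\Psi_j$ at $p\in B$, strong convexity gives, for $p'\in B$,
$$
\psi_j(p')^2\ge\psi_j(p)^2+\varepsilon\langle w,p'-p\rangle+c'\varepsilon|p'-p|^2\ge\Big\{\psi_j(p)+\frac{\varepsilon\langle w,p'-p\rangle}{2\psi_j(p)}\Big\}^2 .
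$$
The second inequality holds for small $\varepsilon$ because the subgradients are bounded. Thus, on $B$,
$$
\psi_j(p)=\sup_{(\nu,\nu_0)\in\mathcal A_j}\{\langle\nu,p\rangle+\nu_0\}
$$
for a set $\mathcal A_j$ on which $|\nu|+|\nu_0-1|\le C\varepsilon$.

For $y=(p,u)\in\mathbb R^q\times\mathbb R^J$, define
$$
G_j(y):=\sup_{\mathcal A_j}\{\langle\nu,p\rangle+\nu_0u_j\}+\frac12\sum_{i\ne j}|u_i|,\qquad
\|y\|:=\max\Big\{\varepsilon|y|,\ \max_jG_j(y),\ \max_jG_j(-y)\Big\}.
$$
Each $G_j$ is sublinear, so $\|\cdot\|$ is a norm. Take
$$
\mathbb M:=B\times\{|u|_1\le1\},\qquad\iota p:=(p,0),\qquad\omega_j:=(0,-e_j).
$$

At $y=(p,e_j)$ with $p\in B$, we have $G_j(y)=\psi_j(p)=1+O(\varepsilon)$. Every other term in the maximum is at most $1/2+O(\varepsilon)$. Hence $\|(p,0)-\omega_j\|=\psi_j(p)$ for small $\varepsilon$. For general $(p,u)\in\mathbb M$,
$$
\|(p,u)-\omega_j\|\ge G_j(p,u+e_j)\ge\psi_j(p)+\tfrac12|u|_1-2|u_j| .
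$$
Take $\varepsilon$ so small that $0.9\le\psi_j\le1.1$. The inequality $s^2\ge\psi_j^2+2\psi_j(s-\psi_j)$ and the bound $\pi_j\le1/8$ then give
$$
F_z(p,u)\ge1+\varepsilon\{\Psi(p)-\langle z,p\rangle\}+(0.9-0.55)|u|_1,
$$
with equality at $u=0$. For $(z,p,\phi)\in\mathcal G$, it follows from (D.2) that
$$
F_z(p',u)-F_z(p,0)\ge\varepsilon c|p'-p|^\beta+0.35|u|_1 .
$$
This implies (D.1), since $\mathbb M$ is bounded and all norms on $\mathbb R^{q+J}$ are equivalent. ∎

For a measurable map $\zeta:\mathcal M\to\{|z|\le\varrho\}$, let $P_\zeta$ be the law with design density $f$ and
$$
\mathbb P(Y=\omega_j\mid X=x)=\pi_j(\zeta(x)).
$$
Then $g_{\omega_j}=\pi_j(\zeta)/\mathbb E\pi_j(\zeta(X))\le3$. At the other points $\omega$, we set $g_\omega=1$. Three facts follow.

- **(F1)** There is $\varepsilon_0>0$ such that D2 holds whenever $\zeta$ is smooth with first and second derivatives bounded by $\varepsilon_0$.
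- **(F2)** If $\zeta(x)$ is a slope of $\mathcal G$ for every $x\in\mathcal K$, then R2 holds, and $m_\oplus(x)=\iota p$ for the corresponding position $p$.
- **(F3)** Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives $\mathrm{KL}(P_\zeta^n,P_0^n)\le Cn\int|\zeta|^2f\,dv_g$, where $P_0$ corresponds to $\zeta\equiv0$.

Below, $\chi:[0,\infty)\to[0,1]$ is a fixed smooth function equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$.

### D.2 The testing problems

*Proof of Theorem 4.3(b).* Consider the triples $(\beta p^{\beta-1},p,p^\beta)$ with $p\in\{0\}\cup\{2^{-j}:j\ge0\}$. As a function of $(p,p')\in[0,\infty)^2$, the expression $\mathcal D$ is continuous, homogeneous of degree $\beta$, and positive off the diagonal. Distinct positions in our set satisfy $\min(p,p')\le\max(p,p')/2$. By compactness, the triples form a $\beta$-system. Apply the normed case of Lemma D.1.

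Let $h:=h_n$, and let $S$ be a maximal $h$-packing. Put
$$
\chi_h:=1-\prod_{x\in S}\big[1-\chi\{d_{\mathcal M}(x,\cdot)/h\}\big].
$$
This function equals $1$ on $\mathcal K^h$ and $0$ outside $\mathcal K^{4h}$. By volume comparison, only a bounded number of factors differ from $1$ near any point. Hence $\|\nabla^l\chi_h\|\le Ch^{-l}$ for $l=1,2$.

For a small fixed $\varepsilon>0$, choose $p=2^{-j}$ with $\beta p^{\beta-1}\in(\varepsilon h^2/2,\varepsilon h^2]$. Let $\zeta:=\beta p^{\beta-1}\chi_h$. By (F1) and (F2), both $P_0$ and $P_\zeta$ belong to $\mathcal P$. Their regression functions on $\mathcal K$ are $\iota0$ and $\iota p$, which are at distance at least $ch^{2\gamma}$. By (F3) and (B.1), the divergence is at most $C\varepsilon^2nh^4V(4h)\le1$. Lemma A.3 completes the proof. ∎

*Proof of Theorem 4.4.* Add the triples $(-se_d,0,0)$, $0\le s\le5$, to the system of Proposition C.1. The result is still a $\beta$-system, because
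$$
\mathcal D((-se_d,0,0),\xi')=\mathcal D((0,0,0),\xi')+sp'_d\quad\text{and}\quad p'_d\ge0 .
$$
Its slope set is $\Gamma^+:=\Gamma\cup\{-se_d:0\le s\le5\}$. We call the added segment the *stem*. Apply the normed case of Lemma D.1 with $\varrho=5$.

(a) Take $\mathcal K:=\Gamma$ and $\rho:=1$. Let $X$ be uniform on the ball of radius $3$, and let $\zeta(x):=x$ there. Near $\mathcal K^\rho$, the density $f$ is constant and each $g_\omega$ is affine. The first local moment therefore vanishes, so both population weights of IJ reduce to the normalized radial kernel. That kernel reproduces affine functions, and hence $\tilde M_{h,s}=M_\oplus$ on $\mathcal K$ for $h<1$ and $s=0,1$.

Now (D.1) gives the uniqueness, separation and margin requirements in U-M2 and U-M3. Condition R1 gives M1, U-M4 and the existence of measurable empirical minimizers. Finally, $m_\oplus(0)=\iota0\ne\iota e_d=m_\oplus(z^*)$.

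(b) Work in a chart of $U$, scaled so that its range contains $[-2,2]^d$. Put
$$
\delta_j:=a^{j/2},\qquad M_j:=\lceil\delta_j^{-1/2}\rceil .
$$
Choose $j_0$ with $\sum_{j\ge j_0}12M_j\delta_j<1$. For $j\ge j_0$ and $l\le M_j$, choose pairwise disjoint subintervals of $[0,1]$ with lengths $12\delta_j$ and midpoints $s_{jl}$. Define
$$
x_{jl}:=s_{jl}e_1+5\delta_je_d,\qquad
\mathcal K:=[0,1]e_1\ \cup\ \bigcup_{j,l}\,(x_{jl}+\delta_j\Gamma^+).
$$
Each copy of $\Gamma^+$ is attached to the base segment by its stem, and the diameters of the copies tend to zero. Thus $\mathcal K$ is compact and connected, and $\dim_H\mathcal K<\alpha$. Once $\rho$ is small, the upper bound is Theorem 4.1.

For the lower bound, fix a large integer $i_0$ and define
$$
\zeta_{jl}(x):=a^{j+i_0}\chi(|v|)\,v,\qquad v:=(x-x_{jl})/\delta_j,
$$
extended by zero outside the chart. Since $a^j=\delta_j^2$, its first two derivatives are bounded by $Ca^{i_0}$, so (F1) applies.

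The support of $\zeta_{jl}$ meets $\mathcal K$ only in the copy indexed by $(j,l)$. If $v\in\Gamma$, then $\zeta_{jl}(x)=a^{j+i_0}v$ lies in $\Gamma$ by Proposition C.1(3). If $v$ is in the stem, then so is $\zeta_{jl}(x)$. On the rest of $\mathcal K$, the field vanishes. By (F2), $P_{\zeta_{jl}}\in\mathcal P$.

Consider the point $x_{jl}+\delta_jz^*$. Under $P_{\zeta_{jl}}$, the regression function there is $\iota(2^{-j-i_0}e_d)$. Under $P_0$, and under $P_{\zeta_{jl'}}$ with $l'\ne l$, it is $\iota0$. For fixed $j$, these $M_j+1$ regression functions are therefore separated by at least
$$
c\,2^{-j-i_0}=c\,2^{-i_0}\delta_j^{2\gamma}.
$$

Choose $j$ with $\delta_j\le(\log n/n)^{1/(d+4)}<\delta_{j-1}$. By (F3),
$$
\mathrm{KL}(P_{\zeta_{jl}}^n,P_0^n)\le Ca^{2i_0}n\delta_j^{d+4}\le Ca^{2i_0}\log n,
$$
whereas $\log M_j\ge c\log n$. For $i_0$ large enough, independently of $n$, Lemma A.3 gives $R_n\ge c\delta_j^{2\gamma}\ge c'a_n$. ∎

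*Proof of Proposition 4.1.* For $\beta\ge2$ and $s,p\ge0$, we have $|s^{\beta-1}-p^{\beta-1}|\ge|s-p|^{\beta-1}$. Integrating shows that $\{(\beta p^{\beta-1},p,p^\beta):0\le p\le1\}$ is a $\beta$-system. Apply the Euclidean case of Lemma D.1.

Let $h:=(\log n/n)^{1/(d+4)}$, and take a $5h$-packing $x_1,\dots,x_M$ with $M\ge c/h$. For small fixed $\varepsilon$, the fields $\zeta_l:=\varepsilon h^2\chi\{d_{\mathcal M}(x_l,\cdot)/h\}$ define laws in $\mathcal P$. Their regression functions, together with that of $P_0$, are separated by $ch^{2\gamma}$. Their divergences from $P_0^n$ are at most $C\varepsilon^2\log n$. Lemma A.3 and Theorem 4.1 give the result. ∎

**Remark D.1 (Localized conditions for the testing laws).** In the proof of Theorem 4.3(b), the conditional law is constant on $\mathcal K^{h_n}$. The population weights have mean one, so $\tilde M_{h,s}=M_\oplus$ on $\mathcal K$ for small $h$.

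In Theorem 4.4(b), suppose that $\mathcal M=\mathbb R^d$ and that $f$ is constant on $U$, and take the chart to be a similarity. Then $\tilde M_{h,s}(x,\cdot)=F_{\bar\zeta(x)}$, where $\bar\zeta$ is the radial kernel average of $\zeta_{jl}$. Take the bandwidth smaller than $\delta_j/2$ in chart units. Where $|v|\le2$, we have $\bar\zeta=\zeta_{jl}$. On the rest of the stem of the copy $(j,l)$, symmetry shows that $\bar\zeta$ lies in the stem. Elsewhere on $\mathcal K$, it vanishes. In each case $\bar\zeta(x)\in\Gamma^+$, so (D.1) gives the localized conditions.

## E Proof of Vanishing Bias

*Proof of Theorem 4.5.* Fix an orthonormal basis at $x\in\mathcal K$. For a function $\psi$ on $\mathcal M$, put
$$
J_l(\psi):=\int_{\mathbb R^d}K(|w|)\,w^{\otimes l}\,\psi(\mathrm{Exp}_x(hw))\,dw,\qquad l=0,1,2.
$$
The objective $\tilde M_{h,s}(x,\cdot)$ is the Fréchet function of the signed measure with $P_Y$-density
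$$
\tilde g_{h,s}(x,\omega)=\frac{J_0(fg_\omega)-sJ_1(f)^\top J_2(f)^{-1}J_1(fg_\omega)}{J_0(f)-sJ_1(f)^\top J_2(f)^{-1}J_1(f)} .
$$
This is the representation in Appendix B of IJ, after the powers of $h$ are cancelled.

Each $J_l$ here is bounded and Lipschitz in $h\in[0,\rho)$, uniformly in $x$ and $\omega$. At $h=0$, the vector $J_1(f)$ vanishes, while $J_0(f)$ and $J_2(f)$ are fixed positive multiples of $f(x)$ and $f(x)\mathbf I_d$. Thus $\tilde g_{h,s}(x,\omega)$ is uniformly Lipschitz in $h$ on some interval $(0,h_1)$.

By Lemma D.5 of IJ, $\tilde m_{h,s}\to m_\oplus$ uniformly on $\mathcal K$ as $h\to0$. After decreasing $h_1$, we can therefore apply (4.1) with $y=\tilde m_{h',s}(x)$ for all $h,h'<h_1$. Lemma A.1 gives
$$
d_{\mathbb M}(\tilde m_{h,s}(x),\tilde m_{h',s}(x))\le C|h-h'|^\gamma .
$$
Subdividing the interval between $h$ and $h'$ into $k$ equal parts improves this bound by the factor $k^{1-\gamma}$, which tends to zero. Hence $\tilde m_{h,s}(x)$ is constant in $h\in(0,h_1)$ and equals its limit $m_\oplus(x)$.

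Finally, Lemma E.16 of IJ states that, when $h\to0$ and $nh^d/\log n\to\infty$,
$$
\sup_{x\in\mathcal K}d_{\mathbb M}(\hat m_{h,s}(x),\tilde m_{h,s}(x))=O_{\mathbb P}\big[\{\log n/(nh^d)\}^{\gamma/2}\big].
$$
Taking $h=1/\log n$ completes the proof. ∎

## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35, 608–633.

Bates, S. M. (1993). Toward a precise smoothness hypothesis in Sard's theorem. *Proceedings of the American Mathematical Society* 117, 279–283.

Besicovitch, A. S. and Schoenberg, I. J. (1961). On Jordan arcs and Lipschitz classes of functions defined on them. *Acta Mathematica* 106, 113–136.

Chen, Y. and Müller, H.-G. (2022). Uniform convergence of local Fréchet regression with applications to locating extrema and time warping for metric space valued trajectories. *Annals of Statistics* 50, 1573–1592.

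Eltzner, B. and Huckemann, S. F. (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. *Annals of Statistics* 47, 3360–3381.

Hotz, T., Huckemann, S., Le, H., et al. (2013). Sticky central limit theorems on open books. *Annals of Applied Probability* 23, 2238–2258.

Im, C. J. (2026). Local Fréchet regression with polyspherical predictors: Uniform convergence rates and factor selection. arXiv:2611.13240.

Im, C. J. and Jeon, J. M. (2026). Local Fréchet regression with Riemannian predictors. arXiv:2607.24293.

Im, C. J. and Kurisu, D. (2026). Robust local Fréchet regression: Nonasymptotic theory and minimax optimality. arXiv:2610.23757.

Norton, A. (1986). A critical set with nonnull image has large Hausdorff dimension. *Transactions of the American Mathematical Society* 296, 367–376.

Norton, A. (1989). Functions not constant on fractal quasi-arcs of critical points. *Proceedings of the American Mathematical Society* 106, 397–405.

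Pelletier, B. (2006). Non-parametric regression estimation on closed Riemannian manifolds. *Journal of Nonparametric Statistics* 18, 57–67.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Annals of Statistics* 47, 691–719.

Schötz, C. (2022). Nonparametric regression in nonstandard spaces. *Electronic Journal of Statistics* 16, 4679–4741.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10, 1040–1053.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Mathematical Journal* 1, 514–517.
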